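# Best K-Term Expansions for Gaussian Vectors of Negative Binomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christoph and Ulyanov obtained second order expansions for the length, distance and angle of Gaussian vectors whose dimension is negative binomial with shape $r$ and success probability $1/n$. We determine how far the uniform error can be reduced by any expansion $\sum_{j\le K}c_j(n)G_j(x)$, with arbitrary functions and coefficients. Consider the scalings that lead to Student and generalized Laplace limits. For fixed $K$ the best attainable order is $n^{-r}$, except for length and distance with $r=1/2,3/2,\dots$, where it is $n^{-r}\ln n$ and we find the sharp constant. For growing $K$, let $d$ be the smallest possible dimension. The best error over $M\le n\le 2M$, with $K_0\le K\le M/4$, has exact order $M^{-r}K^{-d-1/2}$ for length and distance. For the angle the order is $M^{-r}K^{-d+1/2}$, up to a logarithmic factor if $d=1$. Under the scaling that leads to the normal limit, the error is exponentially small in $K$.

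**Keywords:** HDLSS data · Random dimension · Chebyshev-Edgeworth expansions · Lower bounds · Kolmogorov widths

## 1 Geometric Statistics of Gaussian Vectors and Their Expansions

We study how accurately asymptotic expansions can describe the geometry of Gaussian vectors of random dimension. Let $\mathbf X_1,\mathbf X_2$ be independent standard normal vectors in $\mathbb R^m$. Hall, Marron and Neeman [12] observed that for large $m$ their **length**, **distance** and **angle** are close to $\sqrt m$, $\sqrt{2m}$ and $\pi/2$. We write $T_m$ for any one of the statistics

$$Z_m=\sqrt2\Big(\frac{|\mathbf X_1|}{\sqrt m}-1\Big),\qquad Z_m^*=\sqrt2\Big(\frac{|\mathbf X_1-\mathbf X_2|}{\sqrt{2m}}-1\Big),\qquad \Theta_m=\operatorname{ang}(\mathbf X_1,\mathbf X_2)-\frac\pi2,$$

and put $H_m(z)=\mathbb P(\sqrt m\,T_m\le z)$. Since $Z_m$ and $Z_m^*$ have the same law, all statements about the length apply to the distance.

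Fix $r>0$ and an integer $d\ge1$. The random dimension $N_n$ is independent of the Gaussian coordinates and has the negative binomial law displaced by $d$:

$$\mathbb P(N_n=m)=n^{-r}w_m\Big(1-\frac1n\Big)^{m-d},\qquad w_m=\frac{\Gamma(m-d+r)}{\Gamma(m-d+1)\Gamma(r)},\qquad m\ge d. \tag{1}$$

With $g_n=\mathbb EN_n=r(n-1)+d$ and $\gamma\in\{1/2,0,-1/2\}$, consider

$$F_n(x)=\mathbb P\big(g_n^\gamma N_n^{1/2-\gamma}T_{N_n}\le x\big)=\sum_{m\ge d}\mathbb P(N_n=m)\,H_m\big(x(m/g_n)^\gamma\big). \tag{2}$$

The limit of $F_n$ is Student's law for $\gamma=1/2$, the normal law for $\gamma=0$, and a generalized Laplace law for $\gamma=-1/2$.

Convergence rates and transfer theorems for such mixtures were obtained in Bening, Galieva and Korolev [2], Gavrilenko, Zubov and Korolev [10], and Christoph, Monakhov and Ulyanov [3]. Christoph and Ulyanov treated the angle in [4] and the length in [5], both with $d=1$; see also [6]. The Student approximation in [5, Theorem 1] is stated with remainder

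$$O\big(n^{-\min\{r,3/2\}}\big)\quad\text{for } r\ne3/2,\qquad O\big(n^{-3/2}\ln n\big)\quad\text{for } r=3/2. \tag{3}$$

These are the orders of $\mathbb EN_n^{-3/2}$, whose leading term is studied in Christoph, Ulyanov and Bening [7, Corollary 4.2]. This shows the limits of the transfer inequality, but does not exclude a better expansion. Optimality results for a specified approximation, such as that of Gaunt [9] for geometric sums, do not exclude one either.

We therefore allow all **$K$-term expansions**

$$c_1(n)G_1(x)+\dots+c_K(n)G_K(x), \tag{4}$$

with no condition on the real functions $G_j$ or the coefficients $c_j(n)$. This class contains Chebyshev-Edgeworth expansions of every length, expansions with logarithmic or oscillating coefficients, and partial sums of orthogonal series. It does not contain approximations in which $n$ enters the argument of $G_j$. For a linear space $V$ of functions on $\mathbb R$, put

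$$e_n(V)=\inf_{v\in V}\|F_n-v\|,\qquad \|f\|=\sup_x|f(x)|.$$

Theorem 1 finds the best order of $e_n(V)$ for fixed finite-dimensional $V$ and $\gamma=\pm1/2$. Theorem 2 finds how many terms are needed to go beyond that order. For example, for the length with geometric dimension ($r=d=1$) and $\gamma=\pm1/2$, two terms give accuracy $n^{-1}$. For accuracy $n^{-3/2}$, a number of terms of order $n^{1/3}$ is necessary and sufficient.

The approximation tools come from the theory of widths. Gluskin [11] proved that the Sobolev class $W_1^2$ has uniform width of order $K^{-3/2}$. For higher smoothness and the discretization method see Kashin [13] and Maiorov [15]. Our task is to show that these widths govern the distribution functions (2). The Pareto-like dimension of [5] is not considered here.

Section 2 deals with non-random dimension. Section 3 isolates the contribution of the smallest dimension and supplies the approximation tools. The main results are stated in Sects. 4 and 5 and proved in Sect. 6. Unless indicated otherwise, positive constants $c,C$ depend only on $r$ and $d$. We write $[y]$ and $\{y\}$ for the integer and fractional parts of $y$.

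## 2 The Statistics in Non-random Dimension m

Except for the angle with $m=1$, where $\Theta_1=\pm\pi/2$ with equal probabilities, $H_m$ has the density

$$H_m'(z)=c_m\exp\{-m\,a(t)+b(t)\},\qquad t=z/\sqrt m\in I, \tag{5}$$

and the density is zero for $t\notin I$. Here $c_m$ is a normalizing constant, and

- for the length, $a(t)=t/\sqrt2+t^2/4-\ln(1+t/\sqrt2)$, $b(t)=-\ln(1+t/\sqrt2)$ and $I=(-\sqrt2,\infty)$;
- for the angle, $a(t)=-\ln\cos t$, $b(t)=2a(t)$ and $I=(-\pi/2,\pi/2)$.

Define

$$\sigma=d\quad\text{for the length},\qquad \sigma=d-1\quad\text{for the angle}. \tag{6}$$

At each finite endpoint of its support, $H_d$ has a nonzero jump in its derivative of order $\sigma$, while the lower derivatives are continuous. Elsewhere it is smooth. For $m>d$, the derivative $H_m^{(\sigma)}$ is Lipschitz continuous.

Let $D=z\,\mathrm d/\mathrm dz$ and $\|f\|_*=\max_{0\le l\le\sigma+1}\|D^lf\|$. Throughout, derivatives of order $\sigma+1$ are taken almost everywhere, and those of order $\sigma$ are required to be locally Lipschitz. Thus $\|H_m\|_*<\infty$ for $m>d$. We need the usual Chebyshev-Edgeworth expansion in this norm.

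**Proposition 1.** *There are functions $f_0=\Phi$ and $f_j=P_j\varphi$, $j\ge1$, with polynomials $P_j$, such that for every $J\ge1$ and all $m>d$*

$$\Big\|H_m-\sum_{j<J}m^{-j/2}f_j\Big\|_*\le C_J\,m^{-J/2}.$$

*Proof.* It suffices to consider large $m$. Put $h_m=H_m'/c_m$. The functions $a,b$ are analytic near zero, with $a(t)=t^2/2+O(t^3)$ and $b(0)=0$. For complex $z$ with $|z|\le m^{1/10}+1$, Taylor's formula gives

$$h_m(z)=e^{-z^2/2}\Big(1+\sum_{1\le j<J}m^{-j/2}p_j(z)+O\big(m^{-J/2}(1+|z|)^{3J}\big)\Big)$$

with polynomials $p_j$. By Cauchy's formula, for real $|z|\le m^{1/10}$ the error in this expansion and its first $\sigma$ derivatives are $O(m^{-J/2}e^{-z^2/16})$.

On $I$ we have $a(t)\ge t^2/4$. Moreover, $e^b$ and each fixed derivative of $a$ and $b$ are bounded in modulus by $Ce^{Ca}$. Hence $|h_m^{(l)}(z)|\le Cm^{l/2}e^{-z^2/8}$ for $l\le\sigma$ and large $m$. The same error bound therefore holds for $|z|>m^{1/10}$.

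Integration over $\mathbb R$ gives an expansion of $1/c_m$, and so an expansion of $H_m'$ with the same error bound. Its terms are polynomials times $\varphi$. All but the first have integral zero, because $\int H_m'=1$, so their primitives have the form $P_j\varphi$. One more integration proves the claim. □

Stirling's series [16, (5.11.8)] gives $w_m\sim\Gamma(r)^{-1}m^{r-1}\sum_{l\ge0}\alpha_lm^{-l}$, where, with the Bernoulli polynomials $B_l$,

$$\sum_{l\ge0}\alpha_lt^l=\exp\Big(\sum_{l\ge1}b_lt^l\Big),\qquad b_l=(-1)^{l+1}\frac{B_{l+1}(r-d)-B_{l+1}(1-d)}{l(l+1)}. \tag{7}$$

Together with Proposition 1 this yields, for some $\delta>0$ and all $m>d$,

$$w_mH_m=\sum_{0\le j\le2r}m^{r-1-j/2}q_j+\rho_m,\qquad \|\rho_m\|_*\le Cm^{-1-\delta}, \tag{8}$$

where $q_j=\Gamma(r)^{-1}\sum_{2l\le j}\alpha_lf_{j-2l}$.

Put $q=q_{2r}$ if $2r$ is an integer and $q=0$ otherwise. For integer $r$ the weight $w_m$ is a polynomial in $m$, so $\alpha_r=0$. Hence $\Phi$ never occurs in $q$, and $q$ is a polynomial times $\varphi$. Define

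$$\kappa=q(0).$$

This is the coefficient of $m^{-1}$ in the expansion of $w_mH_m(0)$. It decides whether a logarithm appears.

**Proposition 2.** *For the angle, $\kappa=0$. For the length, $\kappa\ne0$ if and only if $r\in\{1/2,3/2,5/2,\dots\}$. In particular, for the length with $d=1$,*

$$\kappa=\frac1{3\pi}\quad\text{if } r=\frac12,\qquad \kappa=-\frac{41}{540\pi}\quad\text{if } r=\frac32.$$

*Proof.* The expansion of $w_m$ has no term $m^{-1}$. This settles the angle, for which $H_m(0)=1/2$.

For the length, $H_m(0)=\mathbb P(\chi_m^2\le m)$. As in Temme [17], write $\chi_m^2=m(1+y)$ and $\eta^2/2=y-\ln(1+y)$, where $\eta$ and $y$ have the same sign. Near zero,

$$\eta=y\,(1+S(y))^{1/2},\qquad S(y)=\sum_{l\ge1}\frac{2(-y)^l}{l+2}.$$

The density of $\eta$ is proportional to $e^{-m\eta^2/4}\omega(\eta)$, where $\omega=(1+y)^{-1}\mathrm dy/\mathrm d\eta=\eta/y$. By the residue formula, the Taylor coefficient $\omega_l$ of $\omega$ is the coefficient of $y^l$ in

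$$(1+y)^{-1}(1+S(y))^{-(l+1)/2}. \tag{9}$$

The first four values are $1,-1/3,1/12,-2/135$. Watson's lemma gives

$$H_m(0)-\frac12\sim\frac1{\sqrt{\pi m}}\sum_{i\ge0}\frac{\beta_i}{m^i},\qquad \sum_{i\ge0}\beta_it^i=-\frac{\sum_{i\ge0}\omega_{2i+1}4^i\,i!\,t^i}{\sum_{i\ge0}\omega_{2i}2^i(2i-1)!!\,t^i}. \tag{10}$$

In particular, $\beta_0=1/3$ and $\beta_1=1/270$. It follows that $\kappa=0$ unless $r=k+1/2$ with an integer $k\ge0$, and then

$$\sqrt\pi\,\Gamma(r)\,\kappa=\sum_{i=0}^k\alpha_{k-i}\beta_i. \tag{11}$$

This gives the two stated values, since $\alpha_1=-1/8$ for $r=3/2$, $d=1$.

To show that (11) never vanishes, let $\nu$ be the 2-adic valuation on $\mathbb Q$. By (9), $\omega_l$ is a sum of terms

$$\pm\binom{-(l+1)/2}{j}\prod_{i=1}^j\frac2{l_i+2},\qquad l_i\ge1,\quad\sum l_i\le l.$$

For $j\ge1$ the binomial coefficient has valuation at least $-j-\nu(j!)\ge1-2j$. Also $1+\nu(l_i+2)\le3l_i/2$. Hence $\nu(\omega_l)\ge1-3l/2$ for $l\ge1$. Since valuations are integers, the coefficients of $t^i$ in the numerator and denominator of (10) have valuation at least $-2i$. The denominator has constant term 1, so

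$$\nu(\beta_i)\ge-2i,\qquad\nu(\beta_0)=0.$$

Next, $b_1=\big((r-d)(r-d-1)-d(d-1)\big)/2$ has valuation $-3$. Bernoulli numbers have valuation at least $-1$ by the von Staudt–Clausen theorem, so $\nu(B_{l+1}(x))\ge-l-1$ when $2x$ is an integer. As $\nu(l(l+1))\le l$, we obtain $\nu(b_l)\ge-2l-1>-3l$ for $l\ge2$.

By (7), $l!\,\alpha_l$ is the sum, over all partitions of $\{1,\dots,l\}$ into blocks $P$, of $\prod_P|P|!\,b_{|P|}$. The partition into singletons contributes valuation $-3l$, and every other partition contributes a larger valuation. Thus

$$\nu(\alpha_l)=-3l-\nu(l!).$$

The term $i=0$ in (11) therefore has strictly smaller valuation than every other term, and the sum is nonzero. □

## 3 Auxiliary Propositions

Treat $g$ as a real variable, put $n=(g-d+r)/r$, and define $F(g,x)$ by (1) and the series in (2). Write $D_g=g\,\partial/\partial g$ and $D_x=x\,\partial/\partial x$.

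**Proposition 3.** *Let $\gamma=\pm1/2$. There are $g_0$ and bounded functions $A_j$, with $A_0$ the limit distribution function, such that for $g\ge g_0$ and $x\in\mathbb R$*

$$F(g,x)=\sum_{0\le j<2r}g^{-j/2}A_j(x)+n^{-r}U(g,x),\qquad U(g,x)=H_d\big(x(d/g)^\gamma\big)+R(g,x). \tag{12}$$

*The function $R$ satisfies*

$$|D_g^lR|+|D_x^lR|\le C\quad(1\le l\le\sigma+1),\qquad |R(g,x)-\kappa\,\ell(g,x)|\le C, \tag{13}$$

*where $\ell(g,x)$ is the Lebesgue measure of $\{t\in[0,\ln g]:|x|e^{-\gamma t}\le1\}$.*

*Proof.* Let $\mathcal B$ be the algebra of functions $f(g,x)$ for which $D_g^lf$ and $D_x^lf$, $0\le l\le\sigma+1$, are bounded. Its norm is the largest of these bounds.

Put $\lambda=-g\ln(1-1/n)$. The functions $\lambda$, $e^{d\lambda/g}$ and $(g/n)^r$ are analytic in $\zeta=1/g$ near zero, where they equal $r$, $1$ and $r^r$. Choose $g_0>1$ so that they are analytic and bounded for $|\zeta|<2/g_0$, with $\operatorname{Re}\lambda\ge r/2$ there. Since $w_d=1$,

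$$n^rF(g,x)=H_d\big(x(d/g)^\gamma\big)+e^{d\lambda/g}\sum_{m>d}e^{-\lambda m/g}w_mH_m\big(x(m/g)^\gamma\big). \tag{14}$$

We insert (8) into this sum and use two facts. First, $D_g^l(y\partial_y)^pe^{-\lambda y/g}$ is bounded uniformly in $y>0$ and $g\ge g_0$, for fixed $l,p$. Second, on a function of $z=x(y/g)^\gamma$ the operators $D_x$, $D_g$ and $y\partial_y$ act as $D$, $-\gamma D$ and $\gamma D$. Since $\sum\|\rho_m\|_*<\infty$, the remainders $\rho_m$ contribute an element of $\mathcal B$.

For the term with index $j$ put $\mu=r-j/2\ge0$ and

$$\phi(y)=y^{\mu-1}e^{-\lambda y/g}q_j\big(x(y/g)^\gamma\big).$$

All $D^lq_j$ are bounded, so $\|\phi^{(p)}(y)\|_{\mathcal B}\le C_py^{\mu-1-p}$ for $y>0$. For fixed $g$, these derivatives decay exponentially as $y\to\infty$.

Apply the Euler–Maclaurin formula of order $p>\mu$. It expresses $\sum_{m>d}\phi(m)-\int_{d+1}^\infty\phi$ through finitely many derivatives at $d+1$ and the integral of $\phi^{(p)}$ against a bounded periodic function. This difference thus belongs to $\mathcal B$. Modulo $\mathcal B$, the lower limit of integration may be replaced by $0$ if $\mu>0$, and by $1$ if $\mu=0$.

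*The case $\mu>0$.* The contribution of $\int_0^\infty\phi$ to $F$ is $g^{-j/2}I_j(1/g,x)$, where

$$I_j(1/g,x)=(g/n)^re^{d\lambda/g}\int_0^\infty y^{\mu-1}e^{-\lambda y}q_j(xy^\gamma)\,\mathrm dy.$$

Each $D_x^lI_j(\zeta,x)$ is analytic for $|\zeta|<2/g_0$ and bounded uniformly in $x$. The Taylor terms $\zeta^i$ with $i<\mu$ give powers $g^{-(j+2i)/2}$ with $j+2i<2r$. Collecting equal powers defines the functions $A_j$. In particular,

$$A_0(x)=\frac{r^r}{\Gamma(r)}\int_0^\infty y^{r-1}e^{-ry}\Phi(xy^\gamma)\,\mathrm dy.$$

By Cauchy's estimates, the Taylor remainder contributes an element of $g^{-j/2-\lceil\mu\rceil}\mathcal B\subset n^{-r}\mathcal B$.

*The case $\mu=0$.* Here $q_j=q$, and

$$\int_1^\infty\phi=W+\int_0^\infty\big(e^{-\lambda y}-\mathbb I_{\{y\le1\}}\big)q(xy^\gamma)\frac{\mathrm dy}y-\int_0^1\big(e^{-\lambda y/g}-1\big)q\big(x(y/g)^\gamma\big)\frac{\mathrm dy}y,$$

where $W(g,x)=\int_0^{\ln g}q(xe^{-\gamma t})\,\mathrm dt$. The last two integrals belong to $\mathcal B$, because the $\mathcal B$-norms of their integrands are integrable. Moreover,

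$$|W|\le C\ln g,\qquad D_gW=q(xg^{-\gamma}),\qquad D_xW=\big(q(x)-q(xg^{-\gamma})\big)/\gamma.$$

Hence $(e^{d\lambda/g}-1)W\in\mathcal B$.

Altogether, (12) holds with $R-W\in\mathcal B$, where $W=0$ if $2r$ is not an integer. This proves the derivative bounds in (13). The last bound follows from $|q(z)-\kappa\,\mathbb I_{\{|z|\le1\}}|\le C\min\{|z|,1/|z|\}$. □

A kernel has *rank at most $K$* if it has the form $\sum_{i\le K}a_i(u)b_i(t)$ with bounded Borel functions $a_i,b_i$. The next proposition is known, and a proof is included for completeness. Part (i) is the kernel form of the width estimates in [11, 13, 15]; we use the polynomial construction found in DeVore [8]. For part (ii) see Alon, Lee, Shraibman and Vempala [1] and Kashin, Malykhin and Ryutin [14].

**Proposition 4.** *Let $K\ge1$.*

*(i) For an integer $\sigma\ge1$, the kernel $(u-t)_+^\sigma$ on $[0,1)^2$ is uniformly within $C_\sigma K^{-\sigma-1/2}$ of a kernel of rank at most $K$.*

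*(ii) For $M\ge2$, the matrix $(\mathbb I_{\{n>i\}})_{0\le n,i\le M}$ is entrywise within $C(\ln M)^{3/2}K^{-1/2}$ of a matrix of rank at most $K$.*

*Proof.* (i) Let $Q$ be a power of 2. Index a matrix by the $Q^6$ polynomials of degree at most 5 over the field with $Q$ elements. Let each entry be $1/Q$ times the number of common points of the two graphs. This Gram matrix has rank at most $Q^2$ and differs entrywise from the identity by at most $5/Q$.

Put $k_l(u,t)=(u-t)^\sigma\,\mathbb I_{\{[2^lu]>[2^lt]\}}$. This kernel has rank at most $(\sigma+1)2^l$ and is within $2^{-l\sigma}$ of $(u-t)_+^\sigma$. Furthermore,

$$k_{l+1}-k_l=\mathbb I_{\{[2^lu]=[2^lt]\}}\cdot2^{-l\sigma}\big(\{2^lu\}-\{2^lt\}\big)^\sigma\,\mathbb I_{\{\{2^lt\}<1/2\le\{2^lu\}\}}.$$

The first factor is an identity matrix of size $2^l$. The remaining product has rank at most $\sigma+1$ and modulus at most $2^{-l\sigma}$.

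Fix an integer $p\ge1$ and write $k_{3p}=k_{2p}+\sum_{0\le i<p}(k_{2p+i+1}-k_{2p+i})$. In term $i$, replace the identity by a principal submatrix of the above matrix with $Q=2^{p-[i/2]}$. This is possible because $Q^6\ge2^{3p}$. The resulting kernel has rank at most

$$(\sigma+1)\Big(4^p+\sum_{i<p}4^{p-[i/2]}\Big)\le(\sigma+1)4^{p+1}.$$

Its error is at most

$$2^{-3p\sigma}+5\sum_{i<p}2^{-(2p+i)\sigma-p+i/2}\le C\,2^{-p(2\sigma+1)}.$$

Take the largest $p$ with $(\sigma+1)4^{p+1}\le K$. If there is no such $p\ge1$, use the zero kernel.

(ii) Index coordinates by the dyadic blocks of $\{0,\dots,2^L-1\}$ of size at least 2, where $L=1+[\log_2M]$. Let $a_n$ be the indicator vector of the blocks having $n$ in their right half. Let $b_i$ be that of the blocks having $i$ in their left half. Then $\langle a_n,b_i\rangle=\mathbb I_{\{n>i\}}$ and $|a_n|^2,|b_i|^2\le L$.

For independent standard normal vectors $\xi_j$, the matrix with entries $K^{-1}\sum_{j\le K}\langle a_n,\xi_j\rangle\langle b_i,\xi_j\rangle$ has rank at most $K$. If $K\ge\ln M$, Bernstein's inequality and a union bound show that, with positive probability, all entries are within $CL\sqrt{(\ln M)/K}$ of their means. If $K<\ln M$, use the zero matrix. □

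## 4 The Number of Terms Is Fixed

By Proposition 2, $\kappa\ne0$ exactly for the length and the distance with $r\in\{1/2,3/2,\dots\}$. Denote the $\lceil2r\rceil$-term expansion from Proposition 3 by

$$\mathcal A_n(x)=\sum_{0\le j<2r}g_n^{-j/2}A_j(x).$$

**Theorem 1.** *Let $F_n$ be given by (1) and (2), with $r>0$, $d\ge1$ and $\gamma=\pm1/2$.*

*(i)* **Power order.** *If $\kappa=0$, then $\|F_n-\mathcal A_n\|\le Cn^{-r}$. Conversely, every finite-dimensional space $V$ satisfies*

$$\limsup_{n\to\infty}n^re_n(V)\ge c, \tag{15}$$

*where $c>0$ depends neither on $V$ nor on its dimension.*

*(ii)* **Logarithmic order.** *If $\kappa\ne0$, then $\|F_n-\mathcal A_n\|=|\kappa|n^{-r}\ln n+O(n^{-r})$, and*

$$\min_{\dim V<\infty}\ \limsup_{n\to\infty}\frac{n^r}{\ln n}\,e_n(V)=\frac{|\kappa|}2. \tag{16}$$

*Remark 1.* For $r\le3/2$, no finite number of further terms improves the orders in (3). At $r=3/2$ the logarithm cannot be removed, and for $d=1$ the best constant is $41/(1080\pi)$. For $r>3/2$ the orders can be improved exactly as far as Theorem 1 states. In the Laplace case $r=2$ of [5], the best order is $n^{-2}$ in place of $n^{-3/2}$.

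*Remark 2.* At $r=1/2$, the bound (3) for the length needs an additional factor $\ln n$: by (16), the best constant in front of $n^{-1/2}\ln n$ is $1/(6\pi)$. Also, (10) shows that the term of order $m^{-1/2}$ in $H_m(0)$ is positive, whereas formula (14) of [5] gives it a negative sign. We use none of the coefficients printed in [5].

## 5 The Number of Terms Is Growing

For a single $n$, the one-term expansion $G_1=F_n$ is exact. We therefore require the same functions to serve a range of values of $n$, and consider the Kolmogorov width

$$E_K(M)=\inf_{\dim V\le K}\ \max_{M\le n\le2M}e_n(V).$$

The space $V$ may depend on $M$.

**Theorem 2.** *Let $F_n$ be given by (1) and (2), with $r>0$ and $d\ge1$, and let $\sigma$ be given by (6). There is $K_0=K_0(r,d)$ such that the following statements hold.*

*(i)* **Student and Laplace limits: lower bound.** *Let $\gamma=\pm1/2$, $K_0\le K\le M/4$ and $\dim V\le K$. For every set $\mathcal S$ of at least $4K$ integers in $[M,2M]$,*

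$$\max_{n\in\mathcal S}e_n(V)\ge c\Big(\frac{|\mathcal S|}M\Big)^\sigma M^{-r}K^{-\sigma-1/2}. \tag{17}$$

*(ii)* **Student and Laplace limits: sharpness.** *Let $\gamma=\pm1/2$ and $K_0\le K\le M/4$. If $\sigma\ge1$, then*

$$c\,M^{-r}K^{-\sigma-1/2}\le E_K(M)\le C\,M^{-r}K^{-\sigma-1/2}. \tag{18}$$

*If $\sigma=0$, the same holds with the upper bound multiplied by $(\ln M)^{3/2}$.*

*(iii)* **Normal limit.** *If $\gamma=0$, then $E_K(M)\le5^r2^{1-K}$ for all $K,M\ge1$.*

For the length with $d=1$, which is the setting of [5], the order in (18) is $M^{-r}K^{-3/2}$. Thus, for $r<b<r+3/2$, the least number of terms that gives accuracy $M^{-b}$ has order

$$M^{2(b-r)/3}.$$

Under the normal scaling, $O(\ln M)$ terms suffice. The same exponents govern a single series used for all $n$.

**Corollary 1.** *Let $\gamma=\pm1/2$, $\sigma\ge1$ and $0<s<1$. For a sequence of functions $G_1,G_2,\dots$ put $V_n=\operatorname{span}\{G_j:j\le n^s\}$. There is a sequence for which*

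$$e_n(V_n)=O\big(n^{-r-s(\sigma+1/2)}\big).$$

*No sequence satisfies this with $o$ in place of $O$, even along a set of integers of positive upper density.*

*Remark 3.* The case $\sigma=0$ occurs only for the angle with $d=1$. We leave the logarithmic gap in this case open.

## 6 Proofs of Main Results

Except in the proof of Theorem 2(iii), let $\gamma=\pm1/2$. Write $U_n=U(g_n,\cdot)$ and $u_n=\ln g_n$, so that $F_n=\mathcal A_n+n^{-r}U_n$ when $g_n\ge g_0$.

The function $U_n$ has a singularity whose position moves with $n$. We first construct functionals that detect it.

Let $z_0<0$ be the left endpoint of the support of $H_d$. Parametrize the negative half-axis by $x(v)=z_0d^{-\gamma}e^{\gamma v}$. Then

$$U_n(x(v))=H_d\big(z_0e^{\gamma(v-u_n)}\big)+R(g_n,x(v)).$$

The function $t\mapsto H_d(z_0e^{\gamma t})$ has bounded derivatives on each side of zero. Its first discontinuous derivative has order $\sigma$. Together with (13) this gives

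$$U_n(x(v))=c_0(v-u_n)_+^\sigma+\psi_n(v),\qquad v\ne u_n, \tag{19}$$

where $c_0\ne0$ does not depend on $n$, and $\psi_n^{(\sigma)}$ is Lipschitz uniformly in $n$. Here $t_+^0=\mathbb I_{\{t>0\}}$.

For $h>0$ define

$$\Lambda_nf=\sum_{i=0}^{\sigma+1}(-1)^i\binom{\sigma+1}if\big(x(u_n+h/2-ih)\big),\qquad\text{so that}\quad|\Lambda_nf|\le2^{\sigma+1}\|f\|.$$

This is a difference of order $\sigma+1$ in $v$. It annihilates polynomials of degree at most $\sigma$, and it is $O(h^{\sigma+1})$ on each function $\psi_{n'}$. On $(v-u_n)_+^\sigma$ only the node $i=0$ contributes. Hence, with $c_1=2^{-\sigma}c_0$ and a constant $C_0>0$,

$$\big|\Lambda_nU_{n'}-c_1h^\sigma\,\mathbb I_{\{n=n'\}}\big|\le C_0h^{\sigma+1}\qquad\text{if } n=n'\text{ or }|u_n-u_{n'}|\ge(\sigma+1)h. \tag{20}$$

*Proof of Theorem 1.* The statements about $\|F_n-\mathcal A_n\|$ follow from (12) and (13), since $0\le\ell(g,x)\le\ell(g,0)=\ln g$. Adding the constant $\frac12\kappa n^{-r}\ln g_n$ to $\mathcal A_n$ gives the upper bound in (16).

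For the lower bounds we may enlarge $V$ so that it contains all $A_j$. Put $\tau_n=1$ if $\kappa=0$ and $\tau_n=u_n$ otherwise. Take any finite $\varepsilon>\limsup n^re_n(V)/\tau_n$; if there is none, there is nothing to prove. For large $n$ there are $v_n\in V$ with $\|U_n/\tau_n-v_n\|\le\varepsilon$.

By (13), $(v_n)$ is a bounded sequence in the finite-dimensional normed space of bounded members of $V$. It therefore has a convergent subsequence. Choosing pairs $n<n'$ from that subsequence, we obtain

$$\Big\|\frac{U_n}{\tau_n}-\frac{U_{n'}}{\tau_{n'}}\Big\|\le2\varepsilon+o(1),\qquad n\to\infty,\quad\frac{u_{n'}}{u_n}\to\infty. \tag{21}$$

If $\kappa=0$, take $h=|c_1|/(4C_0)$. By (20), $|\Lambda_n(U_n-U_{n'})|\ge|c_1|h^\sigma/2$. Thus $\varepsilon\ge2^{-\sigma-3}|c_1|h^\sigma$, which proves (15).

If $\kappa\ne0$, evaluate at $x=g_n^\gamma$. The pair $\big(\ell(g_n,x)/u_n,\ \ell(g_{n'},x)/u_{n'}\big)$ equals $(0,\,1-u_n/u_{n'})$ for $\gamma=1/2$ and $(1,\,u_n/u_{n'})$ for $\gamma=-1/2$. By (13), the left side of (21) is at least $|\kappa|-o(1)$. Thus $\varepsilon\ge|\kappa|/2$, and (16) follows because $u_n\sim\ln n$. □

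*Proof of Theorem 2.* Choose $K_0\ge2(\lceil2r\rceil+\sigma+1)$ so large that $g_M\ge g_0$ for $M\ge4K_0$.

(i) Put $L=4K$ and $V'=V+\operatorname{span}\{A_j\}$, so that $\dim V'\le L/2$. Select $L$ elements of $\mathcal S$ at mutual distance at least $[|\mathcal S|/L]\ge|\mathcal S|/(2L)$. For any two of them,

$$|u_n-u_{n'}|\ge\frac{r|n-n'|}{g_{2M}}\ge\frac{c\,|\mathcal S|}{ML}.$$

Take $h=c_2|\mathcal S|/(ML)\le2c_2/L$. If $c_2=c_2(r,d)>0$ is small enough, then (20) applies to all selected pairs, and

$$C_0h\le\tfrac12|c_1|(2L)^{-1/2}. \tag{22}$$

Let $\varepsilon>\max_{n\in\mathcal S}e_n(V)$. For each selected $n$ there is $v_n\in V'$ with $\|U_n-v_n\|\le(2M)^r\varepsilon$. The $L\times L$ matrix $B=(\Lambda_nv_{n'})$ has rank at most $L/2$. By (20), every entry of $B-c_1h^\sigma\mathrm I_L$ has modulus at most

$$\Delta=C_0h^{\sigma+1}+2^{\sigma+1}(2M)^r\varepsilon.$$

On the kernel of $B$, which has dimension at least $L/2$, this matrix acts as multiplication by $-c_1h^\sigma$. Its squared Frobenius norm is therefore at least $c_1^2h^{2\sigma}L/2$, and it is at most $L^2\Delta^2$. Hence $\Delta\ge|c_1|h^\sigma(2L)^{-1/2}$. By (22),

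$$2^{\sigma+1}(2M)^r\varepsilon\ge\tfrac12|c_1|h^\sigma(2L)^{-1/2},$$

which proves (17).

(ii) The lower bound is (17) with $\mathcal S=\{M,\dots,2M\}$.

For the upper bound, first let $\sigma\ge1$. Since $g_{2M}/g_M\le7/3<e$, we have $u_n-u_M\in[0,1)$ for $M\le n\le2M$. Put $\Psi_x(u)=U(g_Me^u,x)$.

The derivative $\Psi_x^{(\sigma)}$ has total variation at most $C$ on $(0,1)$, uniformly in $x$ and $M$. For the part $R$ this follows from (13). For the part $H_d$ it holds because, on each half-axis, $D^\sigma H_d$ is bounded and is Lipschitz in $\ln|z|$ apart from at most one jump. Taylor's formula gives

$$\Psi_x(u)=\sum_{l=0}^\sigma\frac{u^l}{l!}\Psi_x^{(l)}(0+)+\frac1{\sigma!}\int_{(0,1)}(u-t)_+^\sigma\,\mathrm d\Psi_x^{(\sigma)}(t).$$

Replace the kernel by the approximation $\sum_{i\le K'}a_i(u)b_i(t)$ from Proposition 4(i), with $K'=K-\lceil2r\rceil-\sigma-1\ge K/2$. This changes $\Psi_x(u)$ by at most $CK^{-\sigma-1/2}$. Let $V$ be spanned by the following $K$ functions of $x$:

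$$A_j(x),\qquad\Psi_x^{(l)}(0+),\qquad\int_{(0,1)}b_i\,\mathrm d\Psi_x^{(\sigma)}.$$

By (12), $e_n(V)\le CM^{-r}K^{-\sigma-1/2}$ for $M\le n\le2M$.

If $\sigma=0$, use instead

$$U_n(x)=U_M(x)+\sum_{M\le i<2M}\mathbb I_{\{n>i\}}\big(U_{i+1}(x)-U_i(x)\big).$$

The sum of the absolute increments is at most $C$, by (13) and the monotonicity of $H_1$. Proposition 4(ii), with rank $K'$, gives the claim.

(iii) For $\gamma=0$ we have $F_n(x)=\Xi(1/n,x)$, where

$$\Xi(\zeta,x)=\zeta^r\sum_{m\ge d}w_m(1-\zeta)^{m-d}H_m(x).$$

On the disc $|\zeta-3/(4M)|\le1/(2M)$ we have $|\zeta|\le5/(4M)$ and $|1-\zeta|\le1-1/(4M)$. Thus $\Xi$ is analytic there, and

$$|\Xi|\le|\zeta|^r(1-|1-\zeta|)^{-r}\le5^r.$$

The points $1/n$, $M\le n\le2M$, lie in the concentric disc of half the radius. The first $K$ Taylor terms about the centre form an expansion (4) with error at most $5^r\sum_{j\ge K}2^{-j}=5^r2^{1-K}$. □

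*Proof of Corollary 1.* For all sufficiently large $i$, take the space constructed in Theorem 2(ii) with $M=2^i$ and $K=[(1-2^{-s})2^{is}]$. List the spanning functions of these spaces in order of increasing $i$. The spaces up to index $i$ contribute at most $2^{is}$ functions. Hence $V_n$ contains the $i$-th space for $2^i\le n\le2^{i+1}$, which gives the upper bound.

A set of positive upper density contains at least $\eta M$ integers of $[M,2M]$, for some $\eta>0$ and infinitely many $M$. Apply (17) to these integers with $V=V_{2M}$ and $K=[(2M)^s]$. Since $V_n\subset V_{2M}$, for each sufficiently large such $M$ one of them satisfies $e_n(V_n)\ge c\,\eta^\sigma n^{-r-s(\sigma+1/2)}$. □
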